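\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\keyw}[1]{\hbox{\bf #1}}
\newcommand{\floor}[1]{{\lfloor{#1}\rfloor}}
\begin{document}
\begin{frontmatter}
\title{The Algorithm of Ruler Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

\noindent
\centerline{\bf Abstract}

\noindent
The gossiping algorithms of De~Florio and Blondia let each of $N+1$ processors
receive, broadcast in the order given by a permutation, and receive again.
On a crossbar with unit-time transmissions their pipelined member takes $3N$
steps, and it was conjectured to be optimal for large $N$. The conjecture is
disproved: when $N+1$ is a power of two, explicit permutations take
$3N-\log_2(N+1)$ steps. It is shown that no member of the family goes below
this value for any $N$. If the choice among senders competing for a receiver
may be prescribed, the optimal length in the family is shown to be
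$3N-\log_2N+\mathrm{O}(\log\log N)$ for arbitrary $N$.

\section{Introduction}
In gossiping, each processor of a system holds a value that all the others
must learn~\cite{HHL}. Motivated by distributed voting, De~Florio and
Blondia~\cite{DB06} defined a family of algorithms for this task. The
processors are numbered $0,\dots,N$. Processor $i$ receives $i$ values, then
sends its own value to the other processors one at a time, and finally
receives the remaining $N-i$ values. A member of the family is selected by
choosing the order of the addressees for each processor.

The main result of~\cite{DB06} is that one member, pipelined gossiping,
takes $3N$ steps, so that the processors are busy for a fraction $2/3$ of the
time. This fraction is called the efficiency. In the experiments
of~\cite{DB06} a greedy optimizer did slightly better for $N=2^r-1$ with
$r\le10$, and worse for $r=11$. The authors conjectured that every rule for
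choosing the orders has efficiency at most $2/3$ once $N$ is large enough.
Their later work~\cite{DB15} interpolates between slower members and the
pipelined one. We know of no earlier improvement on $3N$ for infinitely many
$N$, nor of a proof that the factor 3 is needed.

This work provides both. Logarithms are to base 2.
\begin{itemize}
\item When $N+1$ is a power of two, an explicit member, which we call ruler
gossiping, takes $3N-\log(N+1)$ steps. The conjecture is therefore false.
\item For every $N$, every member takes at least $3N-\floor{\log(N+1)}$
steps. Thus ruler gossiping is exactly optimal, and the best efficiency
tends to $2/3$.
\item For every $N\ge2$, some member takes at most $3N-\log N+3\log\log N+17$
steps. Here we also prescribe which sender is served when several address the
same receiver, a choice that the automata of~\cite{DB06} leave open.
\end{itemize}

These bounds concern the receive--broadcast--receive discipline. Without it,
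a round-robin tournament played twice takes $2N$ steps when $N+1$ is even;
see~\cite{BSH,BGRV} for unrestricted gossiping with short messages. The
ordering constraint that we study is of the kind found in the edge coloring of
mixed graphs~\cite{FKRZ}. We borrow three classical tools: alternating
(Kempe) chains, K\H{o}nig's edge coloring theorem~\cite{Kon}, and a recurrence
for sums of binary digits analyzed by McIlroy~\cite{McI}.

Section~\ref{model} sets up the model. Section~\ref{ruler} presents ruler
gossiping and Sect.~\ref{any} treats arbitrary $N$. The lower bound is proved
in Sect.~\ref{limits}, where Theorem~\ref{main} collects the results.
Section~\ref{end} lists what remains open.

\section{A Formal Model}\label{model}
Throughout, $N\ge1$ and $n=N+1$.

\begin{defn}[system and family~\cite{DB06}]
Processors $0,\dots,N$ are connected by a crossbar. A transmission is
synchronous and blocking, and it occupies its sender and its receiver for one
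time step. Processor $i$ runs an automaton that receives $i$ messages, sends
its own value to the other $N$ processors in the order of a permutation
$\mathcal P^{(i)}$, and receives $N-i$ more messages. A \emph{conflict} occurs
when several processors try to send to the same available receiver in the same
step. One of them is served and the others wait.
\end{defn}

We call the message from $i$ to $j$ \emph{upward} if $i<j$ and
\emph{downward} if $i>j$.

\begin{defn}[run, length, efficiency]
A run assigns a positive integer time to each of the $N(N+1)$ messages so that
\begin{description}
\item[(R1)] no processor takes part in two messages with the same time;
\item[(R2)] each processor receives all its upward messages before it first
sends, and all its downward messages after it last sends.
\end{description}
Its length $\lambda$ is the largest time used. Its efficiency is
$\varepsilon=2N/\lambda$. The least length of a run is denoted by
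$\lambda^*_N$.
\end{defn}

\begin{lem}\label{exec}
Every complete execution of the automata is a run, whatever the permutations
and however conflicts are resolved. Conversely, some permutations and some
resolution of the conflicts give an execution of length $\lambda_N^*$.
\end{lem}
\begin{pf}
Processor $v$ starts sending strictly after at least $v$ other processors
have started. By downward induction from $v=N$, the processors that start
before $v$ are exactly $0,\dots,v-1$. The first $v$ messages received by $v$
are thus its upward ones, which gives (R2). Condition (R1) is part of the model.

For the converse, take a run of length $\lambda^*_N$ with the least sum of
times, and let $\mathcal P^{(i)}$ be the order in which $i$ sends. We must
check that the run has no needless wait. Suppose that in some step $i$ waits
to send to $j$ while $j$ waits to receive. If $j<i$, then $j$ has already
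sent to $i$; being ready to receive, it has completed its broadcast. So,
whether $j<i$ or $j>i$, moving the message from $i$ to $j$ to this step
preserves (R1) and (R2). This lowers the sum of times, a contradiction.
\qed
\end{pf}

Much of our work is done on the upward messages alone.

\begin{defn}[half-run]\label{half}
A half-run consists of integer \emph{thresholds} $s_0<s_1<\dots<s_N$ and a
triangular table of integer times $t(p,q)$, $0\le p<q\le N$, such that
\begin{equation}\label{bounds}
s_p+1\le t(p,q)\le s_q
\end{equation}
and no time is repeated in a row (fixed sender $p$) or in a column (fixed
receiver $q$). A \emph{draft} is defined in the same way, except that its
times may be real numbers and some of its cells may be empty.
\end{defn}

The upward messages of a run form a half-run, with $s_0=0$ and with $s_v$ the
time of the last upward message to $v$. Processor $N$ sends $N$ messages after
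time $s_N$, so
\begin{equation}\label{tail}
\lambda\ge s_N-s_0+N.
\end{equation}

\begin{defn}[mirror]
The mirror of a half-run or draft is given by
\[ t'(p,q)=2N-t(N-q,N-p),\qquad s'_v=2N-1-s_{N-v}. \]
\end{defn}

The mirror again satisfies Def.~\ref{half}. It interchanges rows and columns.

\section{First Case: the Algorithm of Ruler Gossiping}\label{ruler}
In this section the message from $i$ to $j\bmod n$ is written as the pair
$(i,j)$, with $0\le i\le N$ and $i<j<i+n$. Pipelined gossiping sends $(i,j)$
at time $i+j$. Each of its steps thus matches senders to receivers by a
reflection. We shall reflect whole blocks of processors instead.

For $a\ge0$ and $k$ a multiple of $2^a$, let
\begin{equation}\label{phi}
\varphi_{k,a}(i)=2k-2^a-i+2\,(i\bmod 2^a),\qquad i<k.
\end{equation}
For each $c\ge0$, this map translates the block $[k-(c+1)2^a,\,k-c2^a)$ by
$(2c+1)2^a$, onto the block $[k+c2^a,\,k+(c+1)2^a)$. Two facts follow.
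\begin{description}
\item[(F1)] If $w$ is a positive multiple of $2^a$, then $\varphi_{k,a}$ maps
the integers of $[k-w,k)$ bijectively onto those of $[k,k+w)$.
\item[(F2)] For integers $i<j$ there is exactly one $(k,a)$ with
$j=\varphi_{k,a}(i)$. It is given by $j-i=(2c+1)2^a$ and
$k=i-(i\bmod2^a)+(c+1)2^a$.
\end{description}
We call $a$ the \emph{level} of the pair $(i,j)$.

\begin{prop}\label{even}
If $2^r$ divides $N+1$, with $r\ge1$, then $\lambda^*_N\le3N-r$.
\end{prop}
\begin{pf}
Let $n=2^rm$ and $h=n/2$. We partition the messages into groups. Within a
group the $i$'s are distinct, the $j$'s are distinct, and there is an integer
$k$, the \emph{position} of the group, such that all its pairs satisfy
\begin{equation}\label{slide}
k-h\le i<k\le j<k+h.
\end{equation}
Executing such groups one per step, in nondecreasing order of position, gives
a run. Indeed (R1) holds because the integers of $[k-h,k+h)$ are distinct
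modulo $n$. As for (R2), processor $v$ receives upward messages ($j=v$) at
positions $k\le v$, sends at positions $v<k\le v+h$, and receives downward
messages ($j=v+n$) at positions $k>v+h$.

For $0\le a<r$ and each multiple $k$ of $2^a$ with $0<k<3h$, form the group
\[ G_{k,a}=\{(i,\varphi_{k,a}(i)) : 0\le i\le N,\ k-h\le i<k\}. \]
As $2^a$ divides $h$, (F1) gives~(\ref{slide}). A message of level $a<r$ has
$(2c+1)2^a<n$, hence $(c+1)2^a\le h$. By (F2) it lies in exactly one of these
groups. Their number is
\[ \sum_{a=0}^{r-1}\Bigl(\frac{3h}{2^a}-1\Bigr)=3n-3m-r. \]

Every other message has the form $i=2^ri'+\rho$, $j=2^rj'+\rho$, with
$0\le\rho<2^r$, $0\le i'<m$ and $i'<j'<i'+m$. Group these messages by
$\sigma=i'+j'\in\{1,\dots,3m-3\}$, with position $k=2^{r-1}(\sigma+1)$.
The inequalities $\sigma-m+1\le2i'\le\sigma-1$ and
$\sigma+1\le2j'\le\sigma+m-1$ give~(\ref{slide}). Altogether there are
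$3n-3-r=3N-r$ groups.
\qed
\end{pf}

When $n=2^r$ only the groups $G_{k,a}$ occur. The numbers of groups at
successive positions then follow the pattern $1,2,1,3,1,2,1,\dots$ of the marks
on a ruler, capped at $r$, which explains our name. Listing the groups in
lexicographic order of $(k,a)$ yields the following permutations.

\begin{alg}{\emph{: The ruler permutation of processor $i$}}\label{algo}
\begin{tabbing}
xxx \= xx \= xx \= xx \= xx \kill
 \> \emph{Input:\/} $i$ and $n=2^r$\\
 \> \emph{Output:\/} the list $\mathcal P^{(i)}$, initially empty\\
{\bf 1} \> \keyw{for} $k:=i+1$ \keyw{to} $i+n/2$ \keyw{do}\\
{\bf 2} \> \> \keyw{for} $a:=0$ \keyw{to} $r-1$ \keyw{do}\\
{\bf 3} \> \> \> \keyw{if} $2^a$ divides $k$ \keyw{then}
   append $\varphi_{k,a}(i)\bmod n$ to $\mathcal P^{(i)}$\\
{\bf 4} \> \> \keyw{enddo}\\
{\bf 5} \> \keyw{enddo}
\end{tabbing}
\end{alg}

\begin{prop}\label{power}
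Let $N+1=2^r$. With the permutations of Algorithm~\ref{algo}, no processor
ever waits to send, no conflict occurs, and $\lambda=3N-r$.
\end{prop}
\begin{pf}
Consider the run of Prop.~\ref{even} with $m=1$. Processor $v$ sends in every
group with $v<k\le v+h$, and these groups are consecutive. If $v>0$, the group
just before them has the form $G_{v,a}$ and contains the upward message
$(v-2^a,v)$. So $v$ starts sending as soon as its automaton allows, and it
never pauses. The same holds for $v=0$. By induction on time, the processors
that try to send in a step are exactly the senders of the corresponding group,
and their addressees are distinct and available. The automata therefore
reproduce this run.
\qed
\end{pf}

Table~\ref{run7} shows the run for $N=7$, and Table~\ref{eff} compares
efficiencies with those of the optimizer
of~\cite{DB06}.\footnote{Half-runs also arise when the commuting two-qubit
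gates of Moore's circuit for the quantum Fourier transform are arranged in
layers~\cite{Moo}. That note uses $2n-3$ such layers and asserts that this is
minimal. For $n=2^r$ the upward messages of ruler gossiping occupy only
$2n-2-r$ steps.}

\begin{table}
\begin{center}
\setlength{\tabcolsep}{2pt}
\begin{tabular}{l|*{18}{c}}
{\sffamily\scriptsize id $\backslash$ step}&\tiny1&\tiny2&\tiny3&\tiny4&\tiny5&\tiny6&\tiny7&\tiny8&\tiny9&\tiny10&\tiny11&\tiny12&\tiny13&\tiny14&\tiny15&\tiny16&\tiny17&\tiny18\\ \hline
\sf0&$S_1$&$S_3$&$S_2$&$S_5$&$S_7$&$S_6$&$S_4$&$R_1$&$R_3$&$R_2$&$R_5$&$R_7$&$R_6$&$R_4$&$-$&$-$&$-$&$-$\\
\sf1&$R_0$&$S_2$&$S_3$&$S_4$&$S_6$&$S_7$&$S_5$&$S_0$&$R_2$&$R_3$&$R_4$&$R_6$&$R_7$&$R_5$&$-$&$-$&$-$&$-$\\
\sf2&$-$&$R_1$&$R_0$&$S_3$&$S_5$&$S_4$&$S_6$&$S_7$&$S_1$&$S_0$&$R_3$&$R_5$&$R_4$&$R_6$&$R_7$&$-$&$-$&$-$\\
\sf3&$-$&$R_0$&$R_1$&$R_2$&$S_4$&$S_5$&$S_7$&$S_6$&$S_0$&$S_1$&$S_2$&$R_4$&$R_5$&$R_7$&$R_6$&$-$&$-$&$-$\\
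\sf4&$-$&$-$&$-$&$R_1$&$R_3$&$R_2$&$R_0$&$S_5$&$S_7$&$S_6$&$S_1$&$S_3$&$S_2$&$S_0$&$R_5$&$R_7$&$R_6$&$-$\\
\sf5&$-$&$-$&$-$&$R_0$&$R_2$&$R_3$&$R_1$&$R_4$&$S_6$&$S_7$&$S_0$&$S_2$&$S_3$&$S_1$&$S_4$&$R_6$&$R_7$&$-$\\
\sf6&$-$&$-$&$-$&$-$&$R_1$&$R_0$&$R_2$&$R_3$&$R_5$&$R_4$&$S_7$&$S_1$&$S_0$&$S_2$&$S_3$&$S_5$&$S_4$&$R_7$\\
\sf7&$-$&$-$&$-$&$-$&$R_0$&$R_1$&$R_3$&$R_2$&$R_4$&$R_5$&$R_6$&$S_0$&$S_1$&$S_3$&$S_2$&$S_4$&$S_5$&$S_6$\\ \hline
{\sffamily\scriptsize busy}&2&4&4&6&8&8&8&8&8&8&8&8&8&8&6&4&4&2
\end{tabular}
\end{center}
\caption{Ruler gossiping for $N=7$. $S_j$ means sending to $j$ and $R_j$ means
receiving from $j$. The length is 18, against 21 for pipelined gossiping.}
\label{run7}
\end{table}

\begin{table}
\begin{center}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|*{9}{c}|}\hline
$r$&3&4&5&6&7&8&9&10&11\\ \hline
optimizer&73.68&71.43&69.66&68.11&67.55&67.11&66.88&66.75&65.34\\
ruler&77.78&73.17&70.45&68.85&67.91&67.37&67.06&66.88&66.79\\ \hline
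\end{tabular}
\end{center}
\caption{Efficiency in percent for $N=2^r-1$. The values for the optimizer are
those reported in~\cite{DB06}.}
\label{eff}
\end{table}

\section{Second Case: Any Number of Processors}\label{any}
Proposition~\ref{even} depends on the divisibility of $N+1$. We now show that
almost the full saving of $\log N$ steps is available for every $N$. We first
build a half-run that follows the ruler at its two ends and the pipeline in
between. We then use it twice, for the upward and for the downward messages,
and repair the clashes between the two copies with two additional steps.

Let $r\ge12$ be an even integer with $100\,r2^r\le N$. Write $\beta(v)$ for
the number of ones in the binary expansion of $v$, and put
\[ K=2^r-1-\sum_{l=0}^{\floor{\log r}}2^{\,r-2^l},\qquad x=\frac r2+1,\qquad
   \gamma=\beta(K)-x-1. \]
Among the binary digits $0,\dots,r-1$ of $K$, the zeros are those of index
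$r-2^l$. Hence
\begin{equation}\label{gamma}
\gamma=r/2-\floor{\log r}-3\ge0,\qquad rK\le N/100.
\end{equation}
A processor $v$ is \emph{low} if $v<2K$, \emph{high} if $v>N-2K$, and
\emph{middle} otherwise. The same words apply to its row and its column.

\subsection{Exchanging Times}
Our basic operation is a Kempe chain. The next lemma shows that the thresholds
never obstruct it. Let $T_q$ be the set of times in column $q$ of a draft.

\begin{lem}\label{exchange}
Let $q<q'$ be columns of a draft, column $q$ having no empty cell. For each
$\theta\in T_{q'}\setminus T_q$ with $\theta\le s_q$ there is
$\theta^*\in T_q\setminus T_{q'}$ with the following property. By swapping the
entries of columns $q$ and $q'$ in some rows, one obtains a draft with the same
thresholds and the same empty cells, in which $\theta$ has passed from $T_{q'}$
to $T_q$, $\theta^*$ has passed from $T_q$ to $T_{q'}$, and these sets are
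otherwise unchanged. The map $\theta\mapsto\theta^*$ is injective.
\end{lem}
\begin{pf}
For each $p<q$ such that $t(p,q')$ is defined, draw an arc from $t(p,q')$ to
$t(p,q)$. In the resulting graph on times, all in-degrees and out-degrees are
at most one. Every time of $T_{q'}$ not exceeding $s_q$ has an outgoing arc,
because by~(\ref{bounds}) its row $p$ has $s_p<s_q$, so that $p<q$.

Thus $\theta$ has an outgoing arc and no incoming one. Let $\theta^*$ be the end
of the maximal path starting at $\theta$. It belongs to $T_q$, so
$\theta^*\le s_q$. It has no outgoing arc, so $\theta^*\notin T_{q'}$. Swap
the two entries in each row that gives an arc of this path. The column sets
change as stated. All times on the path are at most $s_q$, so~(\ref{bounds})
still holds. Paths with different starting points are disjoint.
\qed
\end{pf}

We call this operation an \emph{exchange}. It does not alter the set of times
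of any row. Applied to the mirror, the lemma gives exchanges between two rows
$p'<p$, which pass a time $\theta\ge s_p+1$ from row $p'$ to row $p$ and do
not alter the set of times of any column.

\subsection{Joining the Ruler to the Pipeline}
For $1\le k\le K$ and $2^a$ dividing $k$, the \emph{ruler group} $(k,a)$
consists of the pairs $(p,\varphi_{k,a}(p))$ with $0\le p<k$. By (F1) its
receivers fill $[k,2k)$, and by (F2) different groups are disjoint. For
$v\le K$, the number of ruler groups with $k\le v$ is
$\sum_{a\ge0}\floor{v/2^a}=2v-\beta(v)$.

Let $M$ be the set of pairs $0\le p<q$ with $p+q<2K$ that belong to no ruler
group. Let $d(v)$ be the number of pairs of $M$ containing $v$. The digits of
$K$ were chosen for the sake of the following estimate.

\begin{lem}\label{leftover}
Every $(p,q)\in M$ has $p<K\le q<2K$. Moreover $|M|\le rK/2$, and for
$1\le Q\le K$,
\begin{equation}\label{prefix}
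\sum_{K-Q\le p<K}d(p)\le xQ,\qquad\sum_{K\le q<K+Q}d(q)\le xQ.
\end{equation}
\end{lem}
\begin{pf}
Let $(p,q)\in M$. Then $p<K$, $q<2K$, and $q=\varphi_{k,a}(p)\ge k$ with $k>K$.
Put $w=k-K\ge1$ and $\rho=p\bmod2^a=q\bmod 2^a$. By~(\ref{phi}), the condition
$p+q<2K$ reads $w+\rho<2^{a-1}$. Hence $a\ge1$, and $w$ equals
$w_a:=2^a-(K\bmod2^a)$. Also $a\le r$, since $2^a\le q-p<2^{r+1}$. We obtain
\begin{gather}
(K-1-p)\bmod2^a=2^a-1-w-\rho\ge2^{a-1},\label{snd}\\
q\bmod2^a<2^{a-1},\qquad q\ge K+w_a.\label{rcv}
\end{gather}
As $k$ is determined by $a$, each processor is in at most one pair of $M$ of
each level.

By~(\ref{snd}), each of the $r$ levels contributes at most $Q/2$ to the first
sum in~(\ref{prefix}). This proves the first inequality and, for $Q=K$, the
bound on $|M|$.

For the second sum let $b=\lceil\log Q\rceil\le r$. By~(\ref{rcv}), level $a$
contributes at most $Q/2+2^{a-2}$. The levels $1,\dots,b$ thus contribute at
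most $bQ/2+2^{b-1}\le(b/2+1)Q$, which suffices if $b=r$. Otherwise let $2^l$ be
the largest power of two not exceeding $r-b$, and let $z=r-2^l$. Then
$b\le z<(r+b)/2$, and digit $z$ of $K$ is zero. For $a>z$ we therefore have
$w_a>2^z\ge Q$, and by~(\ref{rcv}) level $a$ contributes nothing. Each level
$b<a\le z$ contributes at most $Q$. The total is at most
$(b/2+1+z-b)Q\le xQ$.
\qed
\end{pf}

Call an entry of a draft \emph{late} if $t(p,q)>p+N$ and \emph{early} if
$t(p,q)<q$. No entry is both, and the mirror interchanges the two notions.
Such entries will be the only cause of clashes between our two copies.

\begin{prop}\label{join}
There is a half-run with the following properties, all of which are preserved
by the mirror.
\begin{description}
\item[(H1)] $s_0=\gamma$, $s_N=2N-1-\gamma$, and $2v-1\le s_v\le2v$ for
$K\le v\le N-K$.
\item[(H2)] $|t(p,q)-p-q|<8K$ for all $p<q$.
\item[(H3)] At most $7rK$ entries are late or early. No middle row has a late
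entry and no middle column has an early entry.
\end{description}
\end{prop}
\begin{pf}
\emph{A draft.} Take the thresholds
\[ s_v=\begin{cases}\gamma+2v-\beta(v)&\text{if }v<K,\\
2v&\text{if }K\le v\le N-K,\\ 2N-1-s_{N-v}&\text{if }v>N-K.\end{cases} \]
They satisfy (H1). Give the ruler groups, in lexicographic order, the
consecutive times from $\gamma+1$ to $\gamma+2K-\beta(K)=2K-x-1$. Give the
pairs of $M$ distinct real times in $Z=[2K-x,2K-1]$. This fills the \emph{left
end} of the table, which involves low processors only and includes all pairs
with $p+q<2K$. Fill the \emph{right end} with the mirror image of the left end,
and let $Z'=2N-Z$. Every remaining pair has $2K\le p+q\le2N-2K$; give it the
time $p+q$.

Pairs with equal times are disjoint. We check~(\ref{bounds}). Ruler group
$(k,a)$ has $p<k\le q$ and a time in $[s_{k-1}+1,s_k]$. The same holds for the
pairs of $M$, with $k=K$. This remains true with the mirrored thresholds, which
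differ only in having $2v-1$ in place of $2v$ for $K\le v\le N-K$. So the right
end satisfies~(\ref{bounds}) too. A remaining pair has $p<N-K$ and $q>K$, whence
\[ s_p\le\max(2p,2K-1)<p+q\le\min(2q,2N-2K)\le s_q. \]
We thus have a draft without empty cells.

\emph{Balancing.} From now on let $d(v)$ count the times of $Z$ currently in
row $v$ if $v<K$, and in column $v$ if $v\ge K$. Initially~(\ref{prefix}) holds.
Suppose that some column has $d(q')>x$, and take the least such $q'$.
By~(\ref{prefix}) there is $q$ with $K\le q<q'$ and $d(q)<x$. Each time of $Z$
occurs at most once in the table and is less than $s_q$. So
Lemma~\ref{exchange} applies to all $d(q')$ times $\theta\in Z\cap T_{q'}$.
Since $d(q')>d(q)$ and $\theta\mapsto\theta^*$ is injective, one of them has
$\theta^*\notin Z$. Perform that exchange.

This lowers $d(q')$ by one, raises $d(q)$ by one, and leaves the other counts
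unchanged. Inequalities~(\ref{prefix}) persist, since all columns before $q'$
still have count at most $x$, and sums that include $q'$ are unchanged. The
total excess of the column counts over $x$ drops by one. After at most $|M|$
exchanges, all between low columns, every column has count at most $x$.
In the same way, by the first inequality of~(\ref{prefix}), at most $|M|$
exchanges between rows below $K$ bring every row count down to at most $x$,
without altering the column counts.

The pairs with times in $Z$ now form a bipartite graph between $[0,K)$ and
$[K,2K)$ of maximum degree at most $x$. K\H{o}nig's theorem~\cite{Kon} states
that the edges of such a graph can be partitioned into $x$ matchings. Give
these matchings the $x$ integer times of $Z$. Treat $Z'$ symmetrically, by
exchanges between high rows and between high columns. The two treatments do
not interfere, because times of $Z$ stay in cells with a low row and a low
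column, and times of $Z'$ in cells with a high row and a high column. The
result is a half-run.

\emph{Property} (H2). The first draft has $|t(p,q)-p-q|<4K$. Follow one entry
through the exchanges. Its row is fixed, or stays low, or stays high, and so
does its column. Hence $p+q$ changes by less than $4K$ in total. Entries with
times in $Z\cup Z'$ satisfy the bound $4K$ after their final reassignment as
well, by the preceding paragraph.

\emph{Property} (H3). The number of late entries in a row depends only on the
set of times of that row, and likewise for early entries in a column. Middle
rows and columns keep their initial sets, which consist of times $p+q$. Such
entries are neither late nor early.

Ruler group $(k,a)$ has time at least $s_{k-1}+1\ge2k-1-r$ and receivers at
most $2k-1$. So it initially has at most $r$ early entries, and it has no late
ones because its time is below $N$. The ruler groups and their mirror images
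thus account for at most $4rK$ late or early entries. Each exchange brings just
one time outside $Z\cup Z'$ into a new row set or column set, and there are at
most $4|M|\le2rK$ exchanges. Finally, $2|M|\le rK$ entries have times in
$Z\cup Z'$. The sum is at most $7rK$.
\qed
\end{pf}

\subsection{Adding the Downward Messages}

\begin{prop}\label{full}
If $r\ge12$ is even and $100\,r2^r\le N$, then
$\lambda^*_N\le3N-r+2\floor{\log r}+8$.
\end{prop}
\begin{pf}
Take the half-run of Prop.~\ref{join}. Its thresholds increase strictly from
$s_0\ge0$ to $s_N\le 2N$, so $v\le s_v\le v+N$. Call an assignment of real times
to some of the messages \emph{valid} if every processor $v$
\begin{itemize}
\item receives upward messages at distinct times $\le s_v$,
\item sends at distinct times of its \emph{window} $[s_v+1,s_v+n]$, and
\item receives downward messages at distinct times $\ge s_v+n+1$.
\end{itemize}
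A valid assignment of all the messages becomes a run once the times used are
renumbered $1,2,\dots$ in increasing order. Validity is preserved by the
\emph{reversal} that renames $v$ as $N-v$, replaces time $t$ by $3N+1-t$, and
mirrors the thresholds. Reversal interchanges upward and downward messages.

\emph{Superposition.} For $p<q$, send from $p$ to $q$ at time $t(p,q)$, and from
$q$ to $p$ at time $t(p,q)+n$. The reversal of this assignment is the one
obtained in the same way from the mirrored half-run. The two conditions on
receiving hold by~(\ref{bounds}). By (H3), a middle processor $v$ sends upward
within $[s_v+1,v+N]$ and downward within $[v+n,s_v+n]$. These are disjoint
parts of its window.

A low processor $v$ sends downward within $[n+1,s_v+n]$. This is in its window,
because $s_v<4K<n$. Withdraw each upward message of $v$ that is late or has the
same time as a downward message of $v$. Then $v$ meets the condition on sending.
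If a withdrawn message is not late, the downward message with the same time
comes from an early entry of column $v$. By (H3), at most $7rK$ upward messages
are withdrawn in all. Each had a time greater than $N$, so by (H2) its
addressee exceeds $N-10K>0.9N$.

Withdraw downward messages of the high processors by the reversed rule. The
assignment is now valid.

\emph{Repair.} We restore the withdrawn upward messages one by one, using a
single new time $\tau=N+4K-\frac12$. Each restoration will preserve validity,
move upward messages only, and add at most one message at time $\tau$. Note that
the upward messages of a valid assignment form a draft, and that in ours the
columns $q\le0.9N$ have no empty cell.

Let the upward message $(v,q')$ be missing, so that $v$ is low and $q'>0.9N$.
The window of $v$ contains $n$ integers. Choose one, $u$, at which $v$ does not
send. By (H1), $u\le s_{2K-1}+n<\tau$. Next choose a processor $q$ with
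$0.6N\le q\le0.9N$ such that
\begin{enumerate}
\item $q$ receives nothing at time $\tau$, and
\item if $q$ receives from some $p$ at time $u$, then $p$ is not low and sends
nothing at time $\tau$.
\end{enumerate}
These conditions exclude at most $7rK+2K+7rK\le0.16N$ of the at least $0.3N-1$
candidates, so $q$ exists. By (H1), $s_q\ge1.2N-1>\tau$.

If $q$ receives from some $p$ at time $u$, move that message, which is upward,
to time $\tau$. This time is in the window of $p$: we have $s_p+1\le u<\tau$,
and $p\ge2K$ gives $s_p+n\ge N+4K>\tau$. Both $v$ and $q$ are now free at time
$u$. Move the message $(v,q)$ from its present time $\theta\le s_q$ to time
$u$. Both are now free at time $\theta$. If $\theta\in T_{q'}$, apply
Lemma~\ref{exchange} to $q$, $q'$ and $\theta$. This frees $q'$ at time
$\theta$ and changes no processor's set of sending times. Finally give
$(v,q')$ the time $\theta$. The assignment is valid and has one more message.

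By reversal, the withdrawn downward messages can be restored in the same way,
using the single new time $3N+1-\tau$. Apart from the two new times, we have
used only integers from $s_0+1=\gamma+1$ to $s_N+n=3N-\gamma$. The run
therefore has length at most $3N-2\gamma+2$, and~(\ref{gamma}) gives the claim.
\qed
\end{pf}

\begin{prop}\label{upper}
For every $N\ge2$, $\lambda^*_N\le3N-\log N+3\log\log N+17$.
\end{prop}
\begin{pf}
For $N<2^{23}$ the right side is at least $3N$, the length of pipelined
gossiping~\cite{DB06}. Otherwise let $r$ be the largest even integer with
$100\,r2^r\le N$. Then $r\ge12$ and $r+2\le\log N$. By maximality,
$N<100(r+2)2^{r+2}\le400\cdot2^r\log N$, so $r>\log N-\log\log N-9$.
Apply Prop.~\ref{full}.
\qed
\end{pf}

\section{Limits to Further Optimizations}\label{limits}
We now bound what any choice of permutations can achieve. Given a half-run,
define its \emph{savings} and their partial sums by
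\[ g_v=2v-(s_v-s_0),\qquad \Phi(b)=\sum_{v=0}^{b-1}g_v. \]

\begin{lem}\label{count}
Let $2\le b\le n$ and $m=\floor{b/2}$. Every half-run satisfies
\begin{equation}\label{tent}
\sum_{u=0}^{m-1}(g_{b-1-u}-g_u)\le m.
\end{equation}
\end{lem}
\begin{pf}
We count the upward messages among processors $0,\dots,b-1$. Each has a time
$t$ with $s_{k-1}<t\le s_k$ for some $1\le k<b$. By~(\ref{bounds}), the messages
$(p,q)$ with this time have $p<k\le q$. So at most $\min(k,b-k)$ of the counted
messages have time $t$. This is also the number of $u\in\{0,\dots,m-1\}$ with
$u<k\le b-1-u$, that is, with $s_u<t\le s_{b-1-u}$. Summing over $t$,
\[ \binom b2\le\sum_{u=0}^{m-1}(s_{b-1-u}-s_u)
   =2m(b-m)-\sum_{u=0}^{m-1}(g_{b-1-u}-g_u). \]
For both $b=2m$ and $b=2m+1$ we have $2m(b-m)-\binom b2=m$.
\qed
\end{pf}

Inequality~(\ref{tent}) says that $\Phi(b)\le\Phi(m)+\Phi(b-m)+m$. With
equality, this is the recurrence for the total number of binary ones in
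$0,\dots,b-1$. The next estimate is the classical one for that
sum~\cite{McI}; we include its short proof.

\begin{lem}\label{digits}
Every half-run satisfies $\Phi(b)\le\frac12b\log b$ for $1\le b\le n$.
\end{lem}
\begin{pf*}{PROOF (by induction)}
We have $\Phi(1)=0$. The entropy $H(y)=-y\log y-(1-y)\log(1-y)$ is concave, so
$H(y)\ge2y$ for $0\le y\le\frac12$. For $b\ge2$ and $m=\floor{b/2}$,
\begin{align*}
\Phi(b)&\le\tfrac12m\log m+\tfrac12(b-m)\log(b-m)+m\\
&=\tfrac12b\log b-\tfrac12b\,H(m/b)+m\ \le\ \tfrac12b\log b.
\end{align*}
\qed
\end{pf*}

\begin{prop}\label{lower}
Every run has length at least $3N-\floor{\log(N+1)}$.
\end{prop}
\begin{pf}
Consider the half-run of its upward messages. The mirror has savings
$g'_u=g_N-g_{N-u}$; let $\Phi'$ denote their partial sums. For $b=n$ and
$m=\floor{n/2}$, inequality~(\ref{tent}) becomes
$mg_N-\Phi'(m)-\Phi(m)\le m$. Applying Lemma~\ref{digits} to both half-runs,
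we get $g_N\le1+\log m\le\log n$. Now $g_N$ is an integer,
and~(\ref{tail}) gives $\lambda\ge3N-g_N$.
\qed
\end{pf}

Lemma~\ref{exec} and Props.~\ref{power}, \ref{upper} and~\ref{lower} together
give our main result.

\begin{thm}\label{main}
In the family of Sect.~\ref{model}:
\begin{enumerate}
\item For every $N\ge1$, every complete execution takes at least
$3N-\floor{\log(N+1)}$ steps.
\item If $N+1$ is a power of two, the permutations of Algorithm~\ref{algo}
attain this bound without conflicts.
\item For every $N\ge2$, some permutations and some resolution of the
conflicts take at most $3N-\log N+3\log\log N+17$ steps.
\end{enumerate}
In particular $\lambda^*_N=3N-\log N+\mathrm{O}(\log\log N)$, and the best
efficiency of a run is
\[ \frac{2N}{\lambda^*_N}=\frac23+\Bigl(\frac29+\mathrm{o}(1)\Bigr)\frac{\log N}N. \]
\end{thm}

\section{Conclusions and Future Work}\label{end}
Theorem~\ref{main} settles the conjecture of De~Florio and Blondia. Its
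statement fails, since ruler gossiping has efficiency above $2/3$ for infinitely
many $N$. Its limiting form is true, since no optimizer of the permutations can
save more than $\log(N+1)$ steps over pipelined gossiping.

Two questions remain. The first is whether
$\lambda_N^*=3N-\log N+\mathrm{O}(1)$ for all $N$. Our construction loses a
term of order $\log\log N$ through the zero digits of $K$ and through the
requirement $rK\le N/100$. We have not optimized its constants, and it beats
$3N$ only for very large $N$. The second is whether the bound of
Prop.~\ref{upper} can be reached under a fixed rule for conflicts, such as
priority to the lowest sender, or with no conflicts at all.

\begin{thebibliography}{9}
\bibitem{BSH} A.~Bagchi, E.~F. Schmeichel, S.~L. Hakimi, Parallel information
dissemination by packets, \emph{SIAM J. Comput.} 23 (1994) 355--372.
\bibitem{BGRV} J.-C. Bermond, L.~Gargano, A.~A. Rescigno, U.~Vaccaro, Fast
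gossiping by short messages, \emph{SIAM J. Comput.} 27 (1998) 917--941.
\bibitem{DB06} V.~De~Florio, C.~Blondia, The algorithm of pipelined gossiping,
\emph{J. Systems Architecture} 52 (2006) 235--256; arXiv:1504.03277.
\bibitem{DB15} V.~De~Florio, C.~Blondia, Robust and tuneable family of
gossiping algorithms, arXiv:1506.02288.
\bibitem{FKRZ} H.~Furma\'nczyk, A.~Kosowski, B.~Ries, P.~\.Zyli\'nski, Mixed
graph edge coloring, \emph{Discrete Math.} 309 (2009) 4027--4036.
\bibitem{HHL} S.~M. Hedetniemi, S.~T. Hedetniemi, A.~L. Liestman, A survey of
gossiping and broadcasting in communication networks, \emph{Networks} 18
(1988) 319--349.
\bibitem{Kon} D.~K\H{o}nig, \"Uber Graphen und ihre Anwendung auf
Determinantentheorie und Mengenlehre, \emph{Math. Ann.} 77 (1916) 453--465.
\bibitem{McI} M.~D. McIlroy, The number of 1's in binary integers: bounds and
extremal properties, \emph{SIAM J. Comput.} 3 (1974) 255--261.
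\bibitem{Moo} C.~Moore, Another way to perform the quantum Fourier transform in
linear parallel time, arXiv:quant-ph/9801038.
\end{thebibliography}
\end{document}
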